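\documentclass{article}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hl}{\widehat{l}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hth}{\widehat{\theta}}

\title{A short proof of the convergence rates in joint nonparametric estimation of a density and its support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moriyama (2017) estimates a density together with the endpoints of its support by requiring a boundary-corrected distribution estimator to equal $1/(n+1)$ and $n/(n+1)$ at the sample extremes. His main theorem states that the endpoints are found at the rate $n^{-1/2}$, and that the distribution and density estimators keep the expansions they have when the support is known. We give a short proof based on one deterministic observation: the fitted distribution has mass at most $1/(n+1)$ beyond each true endpoint. The proof also improves the rate. The endpoint error is $o_P(n^{-1/2})$, and it is $O_P(n^{-1})$ whenever the error of the sample extremes is.

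We also show that the original hypotheses, read literally, cannot all hold, and we work under one-sided consequences of them which can. The density expansion then needs a regularity condition that the original proof leaves unstated, and an example shows that it is false without one.
\end{abstract}

\section{Introduction}
Kernel smoothing, which goes back to Rosenblatt (1956), recovers a distribution without a parametric model. Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$, and let $X_{(1)}$ and $X_{(n)}$ be the smallest and the largest of them. The uncorrected kernel estimators are
$$\hf(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hF(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}h\Big).$$
Here $K$ is a symmetric density with distribution function $W$, and $h\to0$, $nh\to\infty$. If the support of $f$ is a bounded interval $[l_0,u_0]$, then $\hf$ loses mass across the endpoints and is biased near them.

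Corrections such as reflection (\'Cwik \& Mielniczuk (1993)) and boundary kernels (Tenreiro (2013)) take the endpoints as input. For an unknown endpoint, Hall \& Park (2002) use the sample extreme. Moriyama (2017) instead solves an estimating equation built from the corrected estimator itself. Equations of this form occur in parametric threshold estimation (Cohen \& Whitten (1982)). For the truncated normal model, Borchert, Michael \& Saunders (2026) obtain the rate $n^{-1}$ from related equations.

The only earlier proof of Moriyama's Theorem 1 that we know of is his own. It replaces the sample extremes by the true endpoints through a stochastic expansion, and treats the result as a two-dimensional $M$ estimation problem. It then expands the fitted distribution function and its square in order to compute a mean and a variance.

We bound each endpoint estimate from both sides. The estimate of $u_0$ cannot be much too small, because it exceeds $X_{(n)}$. It cannot be much too large, because the fitted mass beyond $u_0$ grows linearly with the overshoot and is at most $1/(n+1)$. This needs no expansion of the estimating equation, no representation as a sum of independent terms, and no moments. One standard step is shared with Moriyama's proof: a separation condition confines the solution to a small neighborhood of the true value (compare van der Vaart (1998), Theorem 5.9).

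Section 2 recalls the two corrections. Section 3 defines the estimator, states the theorem, and compares its hypotheses with the original ones, including the additional condition for the density. It ends with an application to the two corrections. Section 4 contains the proofs.

\section{Boundary bias reduction methods}
Write $\theta=(l,u)$ for a candidate pair of endpoints, and put $\theta_0=(l_0,u_0)$. A boundary bias reduction method produces from the sample a probability density $\hf_\theta$ that vanishes outside $[l,u]$. Its distribution function is denoted by $\hF_\theta$. Estimators that are not proper densities are treated in Remark 2.

For example, suppose that $K$ vanishes outside $[-1,1]$, that $(l,u)$ contains the sample, and that $2h\le u-l$. For $l<x<u$, the reflection and boundary kernel estimators are
\begin{align*}
\hf^{[R]}_\theta(x)&=\hf(x)+\hf(2l-x)+\hf(2u-x),\\
\hF^{[BK]}_\theta(x)&=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{\min\{h,\,x-l,\,u-x\}}\Big).
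\end{align*}
The first has total mass $\int_{2l-u}^{2u-l}\hf=1$. In the second, each argument of $W$ increases from $-\infty$ to $\infty$ as $x$ runs from $l$ to $u$. So both define probability distributions on $[l,u]$.

\section{The joint estimator of the density and its support}
Moriyama's estimator $\hth=(\hl,\hu)$ is a solution, in a parameter set $\Theta$, of
\begin{equation}\label{eq}
\hF_\theta(X_{(1)})=\frac1{n+1},\qquad \hF_\theta(X_{(n)})=\frac n{n+1}.
\end{equation}
As in his theorem, a solution is supposed to exist. It need not be unique. The estimators of $F$ and $f$ are $\hF_{\hth}$ and $\hf_{\hth}$.

Our proof concerns the masses that a fitted distribution places outside the true support,
$$m(\theta)=(m_1(\theta),m_2(\theta))=\big(\hF_\theta(l_0),\ 1-\hF_\theta(u_0)\big).$$
We write $\|\cdot\|$ for the maximum norm and its operator norm, and put
$$B_\eta=\{\theta:\|\theta-\theta_0\|\le\eta\},\qquad d_n=\max\{X_{(1)}-l_0,\ u_0-X_{(n)}\}.$$
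Since $l_0$ and $u_0$ are the endpoints of the support, $d_n\to0$ in probability. We abbreviate `with probability tending to one' to w.h.p.

\subsection{Asymptotic properties}
The first four assumptions are consequences of Moriyama's (Remark 1). The set $\Theta$ and the positive constants $r$ and $M$ do not depend on $n$, and $b_F$ and $b_f$ are the bias terms for known support.

\begin{assumption}
$B_r\subset\Theta$.
\end{assumption}

\begin{assumption}
$\hF_{\theta_0}(x)=F(x)+b_F(x,n,h)+O_P(n^{-1/2})$, and w.h.p.
$$\sup_x|\hF_\theta(x)-\hF_{\theta_0}(x)|\le M\|\theta-\theta_0\|\quad\text{for all }\theta\in B_r.$$
\end{assumption}

\begin{assumption}
For each $\eta>0$ there is $\kappa>0$ such that, w.h.p., $\|m(\theta)\|>\kappa$ for all $\theta\in\Theta$ with $l<l_0-\eta$ or $u>u_0+\eta$.
\end{assumption}

\begin{assumption}
Let $H_1=B_r\cap\{l\le l_0\}$ and $H_2=B_r\cap\{u\ge u_0\}$. For $j=1,2$, the restriction of $m_j$ to $H_j$ is differentiable, with one-sided derivatives on the edges, and
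$$\|\nabla m_j(\theta)-\nabla m_j(\theta_0)\|\le M\|\theta-\theta_0\|+o_P(1)\quad\text{uniformly on }H_j.$$
The matrix $J$ with rows $\nabla m_j(\theta_0)$ satisfies $\|J^{-1}\|\le M$ w.h.p.
\end{assumption}

The last assumption is the counterpart of Assumption 2 for the density at a given point $x$. It is used only for (\ref{dens}).

\begin{assumption}
$\hf_{\theta_0}(x)=f(x)+b_f(x,n,h)+O_P((nh)^{-1/2})$, and on a fixed neighborhood of $\theta_0$,
$$|\hf_\theta(x)-\hf_{\theta_0}(x)|\le\Lambda_n\|\theta-\theta_0\|,\qquad\Lambda_n=O_P(h^{-1/2}).$$
\end{assumption}

\begin{theorem}
Under Assumptions 1--4, w.h.p.
\begin{equation}\label{trap}
l_0-\frac{2M}n\le\hl<X_{(1)},\qquad X_{(n)}<\hu\le u_0+\frac{2M}n.
\end{equation}
If also $\sqrt n\,d_n\to0$ in probability, then
\begin{align}
\hth&=\theta_0+o_P(n^{-1/2}),\label{end}\\
\hF_{\hth}(x)&=F(x)+b_F(x,n,h)+O_P(n^{-1/2}),\label{dist}
\end{align}
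and, at each $x$ where Assumption 5 holds,
\begin{equation}\label{dens}
\hf_{\hth}(x)=f(x)+b_f(x,n,h)+O_P((nh)^{-1/2}).
\end{equation}
\end{theorem}
The proof is in Section 4. Statements (\ref{end})--(\ref{dens}) are the three conclusions of Moriyama's theorem, under the same condition on $d_n$, with $o_P$ in (\ref{end}) where he has $O_P$.

\begin{remark}\upshape
We use only the following parts of Moriyama's assumptions, numbered as in his paper.
\begin{itemize}
\item[(M1)] $\theta_0$ is an interior point of $\Theta$.
\item[(M2)] $\hF_\theta(x)=\Psi_\theta(x)+R_\theta(x)$, where $R$ and $\nabla_\theta R$ are $o_P(n^{-1/2})$ uniformly in $\theta\in\Theta$ and $x\in\mathbb R$.
\item[(M3)] $\Psi_{\theta_0}(x)=F(x)+b_F(x,n,h)+O_P(n^{-1/2})$, with $b_F=o(n^{-1/2})$ at $l_0$ and $u_0$. The first and second $\theta$-derivatives of $\Psi$ are $O(1)+o_P(1)$ uniformly in $\theta\in\Theta$ and $x\in\mathbb R$.
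\item[(M4)] Put $G(\theta)=(\Psi_\theta(l_0),\Psi_\theta(u_0))$. For each $\eta>0$ there is $\kappa>0$ such that, w.h.p., $\|G(\theta)-(\frac1{n+1},\frac n{n+1})\|>\kappa$ whenever $\|\theta-\theta_0\|>\eta$. The expected Jacobian $A_n$ of $G$ at certain nonrandom points $\theta_n^*\to\theta_0$ is invertible.
\end{itemize}
We read these as his proof uses them: $\Theta$ and $\kappa$ do not shrink with $n$, the matrices $A_n^{-1}$ are bounded, and the nonrandom part of a first derivative in (M3) is its expectation.

Then (M1) is Assumption 1. By (M2) and (M3), $\hF_{\theta_0}$ has the required expansion and $\nabla_\theta\hF_\theta(x)$ is uniformly bounded w.h.p., which gives Assumption 2. By (M4), w.h.p.\ $\|m(\theta)\|>\kappa-1/(n+1)-\sup|R|>\kappa/2$ outside $B_\eta$, which gives Assumption 3. The bounds on $\nabla_\theta^2\Psi$ and $\nabla_\theta R$ give the inequality in Assumption 4. Since $\theta_n^*\to\theta_0$, they also give $J=\operatorname{diag}(1,-1)A_n+o_P(1)$, so $J^{-1}$ is bounded w.h.p.
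\end{remark}

Assumption 5 is not in Moriyama's list. He assumes its first half for $\partial_x\Psi_{\theta_0}$, and obtains (\ref{dens}) by analogy with (\ref{dist}). That analogy requires control of $\partial_xR$ and of the dependence of the density on $\theta$. The next result explains why we state this control, and why our Assumptions 3 and 4 are one-sided.

\begin{prop}
$(i)$ Suppose that $\Theta$ is fixed, that $\hf_\theta$ vanishes to the left of $l$, and that $b_F(x,n,h)\to0$ for each $x$. Then {\upshape(M1)--(M3)} are incompatible with $\sqrt n\,d_n\to0$ in probability.

$(ii)$ There is an example with $d_n=O_P(n^{-1})$ in which Assumptions 1--5 hold, the last at every $x\in(l_0,u_0)$.

$(iii)$ There is an example with $d_n=O_P(n^{-1})$ in which Assumptions 1--4 hold, $\hf_{\theta_0}=f$ and $b_f=0$, but (\ref{dens}) fails at an interior point.
\end{prop}
In the setting of $(i)$, therefore, the theorem exactly as printed is true, density expansion included, but only vacuously. Our proof of Theorem 1 makes no use of this. By $(ii)$ the weakened hypotheses are consistent, and by $(iii)$ Assumption 5 cannot be omitted from them.

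\begin{remark}\upshape
Suppose that $\hf_\theta$ is signed, is not normalized, or is continued beyond $[l,u]$. Assume (M1)--(M4), $d_n=o_P(n^{-1/2})$ and $\sup_{\theta,x}|\hf_\theta(x)|=O_P(1)$. Moriyama tacitly uses a bound of the last kind when he replaces the extremes by the endpoints. His conclusions then follow from the usual argument. Indeed, (\ref{eq}) gives $\|m(\hth)\|\le1/(n+1)+O_P(d_n)$, so $\hth\to\theta_0$ in probability by (M2) and (M4). Also $m(\theta_0)=O_P(n^{-1/2})$ by (M2) and (M3). The mean value theorem in each component gives
$$(J+o_P(1))(\hth-\theta_0)=m(\hth)-m(\theta_0)=O_P(n^{-1/2}).$$
Hence $\hth-\theta_0=O_P(n^{-1/2})$, and Assumptions 2 and 5 yield (\ref{dist}) and (\ref{dens}).
\end{remark}

For the two methods of Section 2, the outside mass can be bounded below by counting observations. So our argument applies to them without any of Assumptions 1--5.

\begin{cor}
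Let $f$ be continuous on $[l_0,u_0]$ and positive at both endpoints. Let $K$ vanish outside $[-1,1]$ and be continuous and positive at $0$. For either method of Section 2, any solution of (\ref{eq}) with $\hl<X_{(1)}$ and $\hu>X_{(n)}$ satisfies
$$\hth=\theta_0+O_P(n^{-1}).$$
For each fixed $x\notin\{l_0,u_0\}$, w.h.p.\ $\hF_{\hth}(x)=\hF_{\theta_0}(x)$ and $\hf_{\hth}(x)=\hf_{\theta_0}(x)$.
\end{cor}

\section{Appendices: Proofs}
\noindent\textbf{Proof of Theorem 1}\medskip

By (\ref{eq}), $\hF_{\hth}$ lies strictly between $0$ and $1$ at both extremes. It is nondecreasing, and $l_0\le X_{(1)}\le X_{(n)}\le u_0$. Therefore
\begin{equation}\label{key}
\hl<X_{(1)},\qquad\hu>X_{(n)},\qquad\|m(\hth)\|\le\frac1{n+1}.
\end{equation}
Put $\eta=\min\{r,1/(3M^2)\}$. By (\ref{key}) and Assumption 3, w.h.p.\ $\hl\ge l_0-\eta$ and $\hu\le u_0+\eta$. By (\ref{key}) and $d_n\to0$, w.h.p.\ $\hl\le l_0+\eta$ and $\hu\ge u_0-\eta$. Thus $\hth\in B_\eta$ w.h.p.

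A distribution on $[l,u]$ has no mass outside $[l,u]$, so $m_1(l_0,u)=0$ and $m_2(l,u_0)=0$ identically. Hence $J$ is diagonal, and w.h.p.\ its diagonal entries have modulus at least $1/M$. By Assumption 4 and the choice of $\eta$, w.h.p.\ $|\partial_um_2|\ge1/(2M)$ on $H_2\cap B_\eta$. If $\hu>u_0$, the mean value theorem on $[u_0,\hu]$ now gives
$$\frac{\hu-u_0}{2M}\le|m_2(\hl,\hu)-m_2(\hl,u_0)|=m_2(\hth)\le\frac1{n+1}.$$
The same argument with $m_1$ bounds $l_0-\hl$. This proves (\ref{trap}).

By (\ref{trap}), w.h.p.\ $\|\hth-\theta_0\|\le\max\{d_n,2M/n\}$, which gives (\ref{end}). The Lipschitz bounds in Assumptions 2 and 5 then give
$$\sup_x|\hF_{\hth}(x)-\hF_{\theta_0}(x)|=o_P(n^{-1/2}),\qquad\hf_{\hth}(x)-\hf_{\theta_0}(x)=o_P((nh)^{-1/2}).$$
Adding the expansions at $\theta_0$ proves (\ref{dist}) and (\ref{dens}).\hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition 1}\medskip

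$(i)$ Take $B_r\subset\Theta$, fix $0<s\le r/2$, and put $\varphi(l)=\Psi_{(l,u_0)}(l_0+s)$. For $l\ge l_0+s$ we have $\hF_{(l,u_0)}(l_0+s)=0$. So $\varphi(l_0+s)$ and $\varphi(l_0+2s)$ are $o_P(1)$ by (M2). By (M3), $\varphi(l_0)\to F(l_0+s)$ in probability, and
$$|\varphi(l_0)-2\varphi(l_0+s)+\varphi(l_0+2s)|\le(C+o_P(1))s^2$$
with $C$ independent of $s$. Letting $n\to\infty$ gives $F(l_0+s)\le Cs^2$ for all such $s$. Consequently, for large $n$,
$$P(\sqrt n\,d_n>1)\ge\big(1-F(l_0+n^{-1/2})\big)^n\ge(1-C/n)^n\to e^{-C}>0.$$

$(ii)$ Let $f$ be uniform on $[0,1]$, so that $d_n=O_P(n^{-1})$. Let $\Theta=B_{1/4}$, and let $\hf_\theta$ be the uniform density on $[l,u]$. Then $b_F=b_f=0$, and
$$m(\theta)=\frac{(\max\{-l,0\},\ \max\{u-1,0\})}{u-l},\qquad J=\operatorname{diag}(-1,1).$$
Since $1/2\le u-l\le3/2$, Assumption 3 holds with $\kappa=\eta/2$, and the derivatives needed for Assumptions 2, 4 and 5 are bounded. W.h.p.\ the solution of (\ref{eq}) is
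\begin{equation}\label{unif}
\hl=X_{(1)}-\frac{X_{(n)}-X_{(1)}}{n-1},\qquad\hu=X_{(n)}+\frac{X_{(n)}-X_{(1)}}{n-1}.
\end{equation}

$(iii)$ Choose a smooth $g$ that vanishes outside $[-1,1]$, with $\int g=0$ and $|g|\le g(0)=1/2$. Put $\chi(t)=t^2/(1+t^2)$. For $n\ge2$, add to $\hf_\theta(x)$ in $(ii)$ the term
$$\chi\big(n^2(u-1)\big)\,g\big(n^3(x-\tfrac12)\big).$$
The result is still a density on $[l,u]$, and $\hf_{\theta_0}$ is unchanged. The distribution function changes only on $|x-1/2|\le n^{-3}$. The change is $O(n^{-3})$ and its $\theta$-derivative is $O(n^{-1})$, so it is as small as the remainder allowed in (M2). Thus Assumptions 1--4 still hold, and so does (\ref{unif}) w.h.p.

By (\ref{unif}), $n(\hu-1)$ converges in law to $1-E$, where $E$ is standard exponential. Hence $n^2|\hu-1|\to\infty$ and $\hf_{\hth}(1/2)\to3/2$ in probability, whereas $f(1/2)=1$.\hfill$\square$

\bigskip
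\noindent\textbf{Proof of Corollary 1}\medskip

W.h.p.\ $X_{(n)}-X_{(1)}>2h$. On this event $\hF_{\hth}$ is a distribution function, and (\ref{key}) holds. The conditions on $f$ give $d_n=O_P(n^{-1})$. By symmetry it is enough to show that $t=\max\{\hu-u_0,0\}$ is $O_P(n^{-1})$.

Choose $b,k>0$ with $K\ge k$ on $[-2b,2b]$. Let $N(s)$ be the number of observations in $[u_0-s,u_0]$. It is binomial, with mean $ns(f(u_0)+o(1))$ as $s\to0$.

For reflection, $\hf^{[R]}_{\hth}\ge\hf$ on $(\hl,\hu)$, and $\hf\ge kN(bh)/(nh)$ on $[u_0,u_0+bh]$. Therefore
$$\frac1{n+1}\ge m_2(\hth)\ge\min\{t,bh\}\,\frac{kN(bh)}{nh}.$$
By Chebyshev's inequality, $N(bh)/(nh)\to bf(u_0)>0$ in probability. So $\min\{t,bh\}=O_P(n^{-1})$, and $nh\to\infty$ gives $t=O_P(n^{-1})$.

For the boundary kernel, put $s=\min\{t,h\}$. If $s>0$, then
$$\frac1{n+1}\ge m_2(\hth)=\frac1n\sum_{i=1}^nW\Big(\frac{X_i-u_0}s\Big)\ge\frac{W(-b)N(bs)}n\ge\frac{kb\,N(bs)}n.$$
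So $s>C/n$ implies $N(bC/n)<1/(kb)$. The count $N(bC/n)$ converges in law to a Poisson variable with mean $bCf(u_0)$, so the limiting probability of this event tends to $0$ as $C\to\infty$. Thus $s$, and hence $t$, is $O_P(n^{-1})$. Moriyama writes (\ref{eq}) for this method with the denominators $x-l$ and $u-x$ in place of the minimum. The same argument covers that version, with $s=t$.

Finally, fix $x\notin\{l_0,u_0\}$. W.h.p.\ it is at distance more than $h$ from each of $l_0,u_0,\hl,\hu$, and it lies in both or neither of $(l_0,u_0)$ and $(\hl,\hu)$. If it lies in both, the estimators at $\hth$ and at $\theta_0$ reduce to $\hF(x)$ and $\hf(x)$. Otherwise both densities vanish at $x$, and the two distribution functions are both $0$ or both $1$.\hfill$\square$

\end{document}
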